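\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ass}[Thm]{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\stm}{\mathcal{S}^\Lambda}
\newcommand{\stmd}{\mathcal{S}^{\Lambda,\mathrm{div}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmu}{\,\mu(\mathrm{d}t)}
\newcommand{\cc}[1]{\mathopen{\llbracket}#1\mathclose{\rrbracket}}
\newcommand{\co}[1]{\mathopen{\llbracket}#1\mathclose{\llbracket}}
\newcommand{\oc}[1]{\mathopen{\rrbracket}#1\mathclose{\rrbracket}}
\newcommand{\oo}[1]{\mathopen{\rrbracket}#1\mathclose{\llbracket}}

\begin{document}

\title{On Bank and Besslich's Universal Stopping Signal:\\
A Short Proof by Truncation}
\author{Claude}
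\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a Meyer-measurable reward has an integrable Bank--El~Karoui
representation by a signal $L$. Bank and Besslich showed that, for rewards of
class~$(D^\Lambda)$ that are left-upper-semicontinuous in expectation, the weak
and the strict level passage times of $L$ are optimal divided stopping times for
a whole family of stopping problems. We give a short proof. Truncating $L$ from
below yields a majorant of the reward with one-sided limits, and the theorem
reduces to one chain of inequalities. The proof also gives the value, and it
shows that the strict passage time is optimal without the two regularity
assumptions. Two side assertions of the original statement are corrected.
\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 60G40, 60G07
\item[Keywords:] Optimal stopping, divided stopping times,
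Meyer-$\sigma$-fields, stochastic representation
\end{description}

\tableofcontents

\section{Introduction}

When a stopping problem depends on a parameter, the general theory of
El~Karoui \cite{EK81} asks for a new Snell envelope for each parameter value.
Bank and F\"ollmer \cite[Theorem 2]{BF03} observed that, for suitable families
of problems, one process can replace all of these envelopes. It is the process
$L$ in the representation theorem of Bank and El~Karoui \cite{BK04}, and the
problem with parameter $\ell$ is solved by stopping when $L$ passes the level
$\ell$. Bank and Besslich \cite[Theorem 4.2]{BB} extended this to Lenglart's
Meyer-$\sigma$-fields \cite{L80} and to running rewards that accrue according to
a random measure $\mu$, possibly with atoms. The optimizers are then divided
stopping times. This note gives a simpler proof of their theorem.

The difficulty is that a divided stopping time evaluates the reward $X$ through
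one-sided upper limits, and $X$ need not have one-sided limits. In \cite{BB},
these upper limits are first realized along sequences of stopping times, by
repeated sections and Borel--Cantelli arguments adapted from \cite{DL82}
(Proposition 3.2 there). A characterization of semicontinuity in expectation
(Lemma 3.4 there) then removes stopping from the left, and the two remaining
ways to stop are estimated separately. A special case was obtained earlier from
a Snell envelope construction \cite[Theorem 3.4]{BB18}. We know of no other
proof in this generality. The later papers \cite{PP19,EOO26} obtain relaxed
optimal stopping times by compactness and by reflected backward equations, not
from a signal.

Our approach is to replace $L$ by $(\ell-1)\vee L$ in the representation. The
integral $Y$ under the conditional expectation then has one-sided limits by
dominated convergence, and its Meyer projection $Z$ dominates $X$. If $G$ is the
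accumulated running reward, every divided stopping time $\tau$ satisfies
\[
 \E[X_\tau+G_\tau]\le \E[Z_\tau+G_\tau]=\E[Y_\tau+G_\tau]\le \E[\xi]
\]
with an explicit random variable $\xi$. At the level passage times the
truncation has no effect, and equality holds. Upper limits need not be realized
along stopping times, and the three ways to stop are bounded together. The only
auxiliary result is the middle equality, which we prove directly from the
section theorem.

Several ingredients are known. The pathwise comparison with $\xi$ is the idea of
\cite{BF03} and is also used in \cite{BB}. Running suprema with a constant floor
describe Snell envelopes in El~Karoui and Meziou \cite{EM08}. That projections
inherit one-sided limits is classical for the optional $\sigma$-field
\cite[Chapter VI]{DM82}; for Meyer-$\sigma$-fields see
\cite[Proposition 2.27 and Lemma 2.38]{EK81} and \cite[Proposition 3.7]{BB}. We
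use none of these results. Our contribution is the reduction by truncation,
together with an argument for the case where $L$ approaches the level from below
without reaching it.

We prove the optimality assertions of \cite[Theorem 4.2]{BB} in full. That
theorem also asserts right-upper-semicontinuity of $X$ in expectation. Read
literally, this fails at atoms of $\mu$, so we prove the version that the proof
in \cite{BB} addresses. An inclusion between two events in the original
statement can fail as well. Remark~\ref{rem:statement} gives counterexamples.

Section~\ref{sec:tools} collects the definitions and the two theorems of
Lenglart that we need. Section~\ref{sec:limits} proves the auxiliary result, and
Section~\ref{sec:signal} states and proves the theorem.

\section{Tools from the general theory}\label{sec:tools}

Let $(\Omega,\mathbb F,\PP)$ be a complete probability space with a filtration
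$(\F_t)_{t\ge0}$ satisfying the usual conditions. Let $\Lambda$ be a
$\sigma$-field on $\Omega\times[0,\infty)$ that is generated by c\`adl\`ag
processes and lies between the predictable and the optional $\sigma$-field.
Every $\PP$-complete Meyer-$\sigma$-field is of this form
\cite[Theorem 5, p.~509]{L80}. We freely use the measurable projection and debut
theorems, announcing sequences for predictable times, and optional sampling for
c\`adl\`ag martingales. Relations between processes hold up to evanescence.

\subsection{Section and projection}

Write $\stm$ for the set of \emph{$\Lambda$-stopping times}, the random times
$S$ with $\co{S,\infty}\in\Lambda$. It contains all predictable times. For a
stopping time $T$, the variables $U_T$ with $U$ $\Lambda$-measurable (and
$U_\infty$ $\F_\infty$-measurable) generate a $\sigma$-field
$\F^\Lambda_T\subset\F_T$. The time $T_A$ equals $T$ on $A$ and $\infty$
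elsewhere, and $\pi$ denotes the projection onto $\Omega$.

\begin{Thm}[{\cite[Theorem 1, p.~506]{L80}}]\label{thm:section}
Given $B\in\Lambda$ and $\varepsilon>0$, some $S\in\stm$ satisfies
$\cc{S}\subset B$ and $\PP(S<\infty)>\PP(\pi(B))-\varepsilon$.
\end{Thm}

We call such an $S$ an \emph{$\varepsilon$-section} of $B$. By this theorem, an
inequality between $\Lambda$-measurable processes holds on $B$ as soon as it
holds almost surely on $\{S<\infty\}$ at each $S\in\stm$ with $\cc{S}\subset B$.

\begin{Thm}[{\cite[Theorems 8 and 11, pp.~511--513]{L80}}]
If $Y$ is a measurable process with $\E[\sup_t|Y_t|]<\infty$, there is a
$\Lambda$-measurable process ${}^\Lambda Y$ with
${}^\Lambda Y_S=\E[Y_S\mid\F^\Lambda_S]$ on $\{S<\infty\}$ for all $S\in\stm$.
\end{Thm}

\subsection{Divided stopping times and semicontinuity}

For a process $U$, put ${}^*U_t:=\limsup_{s\uparrow t}U_s$ and
$U^*_t:=\limsup_{s\downarrow t}U_s$, both taken over $s\ne t$. One-sided limits
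are written $U_{t-}$ and $U_{t+}$, with $U_{\infty+}:=U_\infty$.

\begin{Def}[{\cite[Definition 2.37]{EK81}}]\label{def:divided}
The set $\stmd$ of \emph{divided stopping times} consists of all
$\tau=(T,W^-,W,W^+)$ such that
\begin{enumerate}
\item[(i)] $T$ is a stopping time, and $W^-\in\F_{T-}$, $W\in\F^\Lambda_T$,
$W^+\in\F_T$ partition $\Omega$;
\item[(ii)] $T_{W^-}$ is predictable and strictly positive, $T_W\in\stm$, and
$T<\infty$ on $W^+$.
\end{enumerate}
One sets $U_\tau:={}^*U_T\one_{W^-}+U_T\one_W+U^*_T\one_{W^+}$. The interval
$[0,\tau)$ is $[0,T)$ on $W^-\cup W$ and $[0,T]$ on $W^+$.
\end{Def}

In \cite{BB} this is phrased with the filtration $(\F^\Lambda_{t+})$. It equals
$(\F_t)$, because $\F_{t-}\subset\F^\Lambda_t\subset\F_t$ for $t>0$.

\begin{Def}[{Compare \cite[Lemma 3.4 (ii)(c)]{BB}}]\label{def:usc}
Let $X$ be $\Lambda$-measurable with $X_\infty=0$ and of class~$(D^\Lambda)$,
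that is, with $\{X_S:S\in\stm\}$ uniformly integrable. Then $X$ is
\emph{left-upper-semicontinuous in expectation} if
${}^*X_R\le\E[X_R\mid\F_{R-}]$ for every predictable time $R>0$.
\end{Def}

In \cite{BB} the same notion may equivalently be defined through sequences of
stopping times. So as not to rely on that equivalence, we show in
Section~\ref{sec:sequential} that our proof works from the sequential definition
too.

\section{One-sided limits of Meyer projections}\label{sec:limits}

For a process with one-sided limits, projection preserves the expected value at
every divided stopping time:

\begin{Lem}\label{lem:limits}
Let $Y$ be a measurable process with left and right limits,
$\E[\sup_t|Y_t|]<\infty$ and $Y_{\infty-}=Y_\infty=0$. Put $Z:={}^\Lambda Y$ and
$Z_\infty:=0$.
\begin{enumerate}
\item[(i)] For each stopping time $T$, the limit $Z_{T+}$ exists almost surely
and $\E[Z_{T+}]=\E[Y_{T+}]$.
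\item[(ii)] For each predictable time $T>0$, the limit $Z_{T-}$ exists almost
surely and $\E[Z_{T-}]=\E[Y_{T-}]$. Moreover, $Z_{\infty-}=0$.
\end{enumerate}
Consequently, $\E[Z_\tau]=\E[Y_\tau]$ for all $\tau\in\stmd$.
\end{Lem}

\begin{proof}
In case (i), put $a_n:=T$, $b_n:=T+1/n$ and $\eta:=Y_{T+}$. In case (ii), let
$(a_n)$ announce $T$, and put $b_n:=T$ and $\eta:=Y_{T-}$. In both cases the
intervals $I_n:=\oo{a_n,b_n}$ are predictable and decreasing. Let $M$ be the
c\`adl\`ag martingale $M_t=\E[\eta\mid\F_t]$ and let $m:=\lim_nM_{a_n}$, so that
$\E[m]=\E[\eta]$. We show that $m$ is the required limit of $Z$.

Fix $\varepsilon>0$. As $M_{a_n}\one_{I_n}$ is predictable, the set
$B_n:=I_n\cap\{|Z-M_{a_n}|>\varepsilon\}$ lies in $\Lambda$. Let $S_n$ be a
$1/n$-section of it. On $\{S_n<\infty\}$, optional sampling gives
\[
 Z_{S_n}-M_{a_n}
 =\E\big[(Y_{S_n}-\eta)+(M_{S_n}-M_{a_n})\,\big|\,\F^\Lambda_{S_n}\big].
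\]
Hence
\[
 \varepsilon\big(\PP(\pi(B_n))-\tfrac1n\big)
 \le\E\big[\one_{\{S_n<\infty\}}\big(|Y_{S_n}-\eta|+|M_{S_n}-M_{a_n}|\big)\big]
 \longrightarrow0,
\]
since the integrands are uniformly integrable and tend to zero almost surely.
Thus $\sup_t\one_{I_n}(t)|Z_t-m|\to0$ in probability, and almost surely because
the sequence decreases. In case (i) we also have $m=0=Z_{T+}$ on $\{T=\infty\}$.
In case (ii), the choice $T\equiv\infty$ gives $\eta=0$ and so $Z_{\infty-}=0$.

The last claim follows by taking expectations in
$Z_\tau=Z_{(T_{W^-})-}+Z_{T_W}+Z_{(T_{W^+})+}$ and in the same identity for $Y$.
\end{proof}

\section{Universal stopping signals}\label{sec:signal}

\subsection{The stopping problems and their solution}

For $\ell\in\mathbb R$, consider the problem
\begin{equation}\label{eq:problem}
 \sup_{\tau\in\stmd}\E\Big[X_\tau+\int_{[0,\tau)}g_t(\ell)\dmu\Big].
\end{equation}
We abbreviate $L_I:=\sup_{v\in I}L_v$ for an interval $I$, with
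$L_\emptyset:=-\infty$. The data are those of \cite[Section 4]{BB}; in
particular, neither $g$ nor $\mu$ has to be adapted.

\begin{Ass}\label{ass}
\begin{enumerate}
\item[(i)] $\mu$ is a random Borel measure on $[0,\infty)$.
\item[(ii)] The functions $g_t(\omega,\cdot)$ are continuous, strictly
increasing bijections of $\mathbb R$. For each $x\in\mathbb R$, the process
$g(x)$ is measurable and $\E\int_{[0,\infty)}|g_t(x)|\dmu<\infty$.
\item[(iii)] $X$ and $L$ are $\Lambda$-measurable, and for every $S\in\stm$ we
have $\E\int_{[S,\infty)}|g_t(L_{[S,t]})|\dmu<\infty$ and
\begin{equation}\label{eq:rep}
 X_S=\E\Big[\int_{[S,\infty)}g_t(L_{[S,t]})\dmu\,\Big|\,\F^\Lambda_S\Big].
\end{equation}
\end{enumerate}
\end{Ass}

Note that \eqref{eq:rep} forces $X_\infty=0$. The signal $L$ may take infinite
values, with $g_t(\pm\infty):=\pm\infty$. Its level passage times are
$\tau^{(i)}_\ell:=(T^{(i)}_\ell,\emptyset,H^{(i)}_\ell,(H^{(i)}_\ell)^c)$,
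$i=1,2$, where
\begin{align*}
 T^{(1)}_\ell&:=\inf\{t\ge0:L_{[0,t]}\ge\ell\},&
 H^{(1)}_\ell&:=\{L_{T^{(1)}_\ell}\ge\ell\},\\
 T^{(2)}_\ell&:=\inf\{t\ge0:L_{[0,t]}>\ell\},&
 H^{(2)}_\ell&:=\{L_{T^{(2)}_\ell}>\ell\}.
\end{align*}
Clearly $T^{(1)}_\ell\le T^{(2)}_\ell$. We put $L_\infty:=\infty$. This affects
no payoff and places $\{T^{(i)}_\ell=\infty\}$ in $H^{(i)}_\ell$, as
Definition~\ref{def:divided} requires.

\begin{Thm}[{Compare \cite[Theorem 4.2]{BB}}]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\ell\in\mathbb R$.
\begin{enumerate}
\item[(i)] Let $S,S_n\in\stm$ with $S_n\ge S$. If $\mu([S,S_n))\to0$ almost
surely, or if $S_n\to S$ and $\mu(\{S\})=0$ almost surely, then
$\limsup_n\E[X_{S_n}]\le\E[X_S]$.
\item[(ii)] Both $\tau^{(1)}_\ell$ and $\tau^{(2)}_\ell$ belong to $\stmd$. The
supremum in \eqref{eq:problem} equals
$\E\int_{[0,\infty)}g_t(\ell\vee L_{[0,t]})\dmu$, and $\tau^{(2)}_\ell$
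attains it.
\item[(iii)] If $X$ is of class~$(D^\Lambda)$ and left-upper-semicontinuous in
expectation, then $\tau^{(1)}_\ell$ attains it too.
\end{enumerate}
\end{Thm}

\begin{Rem}\label{rem:statement}
The following examples are deterministic, with $g_t(x)=x$ and $\ell=0$.
\begin{enumerate}
\item[(i)] The statement in \cite{BB} asserts right-upper-semicontinuity in
expectation with no condition on $\mu$. For $\mu=\delta_0$ and $L\equiv-1$, all
hypotheses hold, yet $X_0=-1$ and $X_t=0$ for $t>0$. The proof in \cite{BB}
considers sequences with $\mu([S,S_n))\to0$, as do
\cite[Proposition 2.17]{BB18} and part (i) above. If $\mu(\{S\})=0$, the literal
assertion at $S$ follows by applying part (i) to $S_A$ and $(S_n)_A$ for
$A\in\F^\Lambda_S$.
\item[(ii)] The statement in \cite{BB} also contains the inclusion
$H^{(1)}_\ell\supset H^{(2)}_\ell$. It is obvious on
$\{T^{(1)}_\ell=T^{(2)}_\ell\}$ but can fail elsewhere. Take
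$\mu(\mathrm dt)=e^{-t}\mathrm dt$, $L_0=-1$, $L=0$ on $(0,1)$ and $L=1$ on
$[1,\infty)$. Then $X$ is continuous, $H^{(1)}_0=\emptyset$ and
$H^{(2)}_0=\Omega$.
\item[(iii)] Semicontinuity cannot be dropped from part (iii). Take
$\mu=\delta_2$, $L_t=t-1$ for $t<1$ and $L_t=-1$ for $t\ge1$. Then
$X=-\one_{[1,2]}$ and the value is $0$, but $\tau^{(1)}_0$ stops just after time
$1$ and earns $-1$. So the pathwise equality at $\tau^{(1)}_\ell$ used in
\cite{BB} does not follow from monotonicity of $g$ alone. Step~3 below supplies
the argument.
\end{enumerate}
\end{Rem}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $L_{[S_n,t]}\le L_{[S,t]}$, the representation \eqref{eq:rep} gives
\[
 \E[X_{S_n}]\le\E[X_S]-\E\int_{[S,S_n)}g_t(L_{[S,t]})\dmu .
\]
Under either condition in (i) the inner integral tends to zero almost surely, so
(i) follows by dominated convergence. We turn to (ii) and (iii).

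\medskip\noindent\emph{Step 1: Truncation and the upper bound.}
Put $k:=\ell-1$ and
\begin{gather*}
 Y_s:=\int_{[s,\infty)}g_t(k\vee L_{[s,t]})\dmu,\qquad
 G_s:=\int_{[0,s)}g_t(\ell)\dmu,\\
 \xi:=\int_{[0,\infty)}g_t(\ell\vee L_{[0,t]})\dmu .
\end{gather*}
The payoff in \eqref{eq:problem} is then $X_\tau+G_\tau$. The process $Y$ is
measurable, because $L_{[s,t]}$ is the supremum of $L_s$, $L_t$ and the random
variables $L_{(p,q)}$ with rational $s\le p<q\le t$. Its integrand is bounded in
modulus by $|g_t(k)|+|g_t(L_{[0,t]})|$. Therefore $\E[\sup_s|Y_s|]<\infty$, and
dominated convergence gives $Y_{\infty-}=0$ and
\begin{equation}\label{eq:limits}
\begin{aligned}
 Y_{s+}&=\int_{(s,\infty)}g_t(k\vee L_{(s,t]})\dmu,\\
 Y_{s-}&=\int_{[s,\infty)}g_t(k\vee{}^*L_s\vee L_{[s,t]})\dmu .
\end{aligned}
\end{equation}
So Lemma~\ref{lem:limits} applies to $Z:={}^\Lambda Y$. By \eqref{eq:rep} and
the section theorem,
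\begin{equation}\label{eq:contact}
 X\le Z,\qquad\text{with equality on }\{L\ge k\}.
\end{equation}
Monotonicity of $g$ gives $Y_s+G_s\le\xi$ for all $s\in[0,\infty]$, and this
passes to one-sided limits. Hence every $\tau\in\stmd$ satisfies
\begin{equation}\label{eq:chain}
 \E[X_\tau+G_\tau]\le\E[Z_\tau+G_\tau]=\E[Y_\tau+G_\tau]\le\E[\xi].
\end{equation}
From now on let $\tau=(T,\emptyset,H,H^c)$ be $\tau^{(i)}_\ell$. It remains to
show that $\tau\in\stmd$ and that both inequalities in \eqref{eq:chain} are
equalities.

\medskip\noindent\emph{Step 2: $\tau$ is a divided stopping time.}
The process $N_t:=L_{[0,t)}$ is adapted and left-continuous, hence predictable.
Using $N_t$ instead of $L_{[0,t]}$ in the definition of $T$ gives the same time,
so $T$ is a stopping time. By definition, $H\in\F^\Lambda_T$. The graph of $T_H$
is the intersection of $\cc{0,T}$ with $\{L\ge\ell\}$ if $i=1$, and with
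$\{L>\ell\}$ if $i=2$, so it lies in $\Lambda$. As $\oo{T_H,\infty}$ is
predictable, $T_H\in\stm$.

\medskip\noindent\emph{Step 3: The running supremum restarted at $\tau$ is at
least $\ell$.}
Write $[\tau,t]:=[0,t]\setminus[0,\tau)$. We claim that, almost surely,
\begin{equation}\label{eq:restart}
 L_{[\tau,t]}\ge\ell\qquad\text{for $\mu$-almost every }t\notin[0,\tau).
\end{equation}
If $i=2$, this holds because $L_{[0,\tau)}\le\ell<L_{[0,t]}$ for every
$t\notin[0,\tau)$. If $i=1$, we likewise have $L_{[0,\tau)}<\ell\le L_{[0,t]}$
for every such $t$, except on the event $A:=\{T<\infty,\ N_T=\ell\}$.

So let $i=1$ and assume the hypotheses of (iii). The time $R:=T_A>0$ is
predictable, since its graph is $\cc{0,T}\cap\{N\ge\ell\}$. On $A$ we have
$L_{[0,s]}<\ell=L_{[0,R)}$ for all $s<R$, so ${}^*L_R=\ell$. Thus $\{L\ge k\}$
accumulates at $R$ from the left, and \eqref{eq:contact} yields
$Z_{R-}={}^*X_R$ on $A$. Off $A$ we have $Z_{R-}=0=X_R$.
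Left-upper-semicontinuity now gives
\begin{equation}\label{eq:use}
 \E[Z_{R-}]\le\E[X_R].
\end{equation}
By Lemma~\ref{lem:limits}, \eqref{eq:limits} and \eqref{eq:rep}, this says
\[
 \E\int_{[R,\infty)}g_t(\ell\vee L_{[R,t]})\dmu
 \le\E\int_{[R,\infty)}g_t(L_{[R,t]})\dmu .
\]
As $g$ is strictly increasing, almost surely on $A$ we get $L_{[T,t]}\ge\ell$
for $\mu$-almost every $t\ge T$. On $H^c$ the point $T$ can be omitted from this
supremum, because $L_T<\ell$ there. This proves \eqref{eq:restart}.

\medskip\noindent\emph{Step 4: Equality in \eqref{eq:chain}.}
Recall that $L_{[0,\tau)}\le\ell$. Hence $\ell\vee L_{[0,t]}$ equals $\ell$ for
$t\in[0,\tau)$ and, by \eqref{eq:restart}, equals $k\vee L_{[\tau,t]}$ for
$\mu$-almost every other $t$. In view of \eqref{eq:limits}, this means
$Y_\tau+G_\tau=\xi$.

Finally we check that $X_\tau=Z_\tau$. On $H$ this follows from
\eqref{eq:contact} and $X_\infty=Z_\infty=0$. On $H^c$, since $X\le Z$ and
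$Z_{T+}$ exists, it is enough that $\{X=Z\}$ accumulates at $T$ from the right.
Consider the stopping time $D:=\inf\{s>T_{H^c}:L_s\ge k\}$. Where $D=T$, the
accumulation follows from \eqref{eq:contact}. For $T_{H^c}<s\le D$ we have
$L_{(T,s)}\le k<\ell$, so \eqref{eq:restart} gives $L_{[s,t]}\ge\ell$ for
$\mu$-almost every $t\ge s$. The truncation therefore has no effect on $Y_s$. By
\eqref{eq:rep} and the section theorem, $X=Z$ on the predictable set
$\oc{T_{H^c},D}$, which settles the case $D>T$.\qed

\subsection{The sequential definition of semicontinuity}\label{sec:sequential}

This subsection is needed only if one replaces Definition~\ref{def:usc} by the
sequential condition of \cite[Lemma 3.4 (ii)(a)]{BB}: $X$ is of
class~$(D^\Lambda)$, and
\begin{equation}\label{eq:seq}
 \limsup_n\E[X_{S_n}]\le\E[X_S]
\end{equation}
whenever $S>0$ is predictable and $S_n\in\stm$ increase to $S$ with $S_n<S$.
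Semicontinuity was used only for \eqref{eq:use}, so we derive that inequality
from \eqref{eq:seq}.

Let $(R_j)$ announce $R$, and let $V_j$ be a $1/j$-section of
$\{L\ge k\}\cap\oo{R_j,R}$. The projection of this set contains
$A=\{R<\infty\}$. Each $V_j$ is infinite or lies in $(R_j,R)$, so the infimum
$U_n:=\inf_{j\ge n}V_j$ is attained. Hence $U_n\in\stm$ and
$\cc{U_n}\subset\{L\ge k\}$. Since $\PP(A\cap\{V_j=\infty\})<1/j$, almost surely
$U_n<R$ on $A$, and $U_n\uparrow R$.

To obtain strict inequality off $A$ as well, we stop at a deterministic time.
Put $\phi(u):=\E[X_{R\wedge u}]$. All but countably many $u>0$ satisfy
\[
 \PP(R=u)=0\qquad\text{and}\qquad\phi(u)\le\limsup_{v\uparrow u}\phi(v).
\]
Indeed, a point violating the second condition equals $\min\{v>p:\phi(v)>q\}$
for some rationals $p,q$. For a $u$ satisfying both conditions, choose
$u_n\uparrow u$ with $u_n<u$ and $\lim_n\phi(u_n)\ge\phi(u)$. Applying
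\eqref{eq:seq} to $U_n\wedge u_n\uparrow R\wedge u$, and using
\eqref{eq:contact} and uniform integrability, we find
\[
 \E\big[(Z_{R-}-X_R)\one_{\{R<u\}}\big]
 =\lim_n\E\big[X_{U_n\wedge u_n}-X_{R\wedge u_n}\big]\le0 .
\]
Letting $u\to\infty$ gives \eqref{eq:use}.

\end{document}
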